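\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\ld}{\lambda}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\bs}{\bar\sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}[section]

\title{An Adaptively Weighted Interior-Point Decomposition Method for Separable Programs with Local Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} We show that the $\sqrt{\text{rank}}$ bound of Lee and Sidford for linear programming extends to separable problems, with all local constraints left out of the rank. For $m$ coupling constraints, our Lagrangian decomposition method makes $\tO(\sqrt m)$ coordination steps, whatever the number and the size of the blocks. The blocks solve only their own linear systems, and the coordinator needs $\tO(m^{5/2})$ operations in total to maintain an approximate inverse of the dual Hessian. As a consequence, minimum-cost flow and minimum-delay routing with $k\le n_e$ commodities, in a simple network with $n_v$ nodes and $n_e$ arcs, can be solved to high accuracy in $\tO(\min\{kn_v,n_e\}^{5/2})$ operations. For a fixed number of commodities in a dense network, this lowers the best known bound from about $n_v^{2.87}$ to $n_v^{2.5}$.

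\section{Introduction}

Must an interior-point method pay for local constraints in its number of global iterations? Many large linear programs consist of $N$ blocks, each with its own equality and inequality constraints, tied together by $m$ coupling constraints. Lagrangian decomposition \cite{DW} prices the coupling constraints and leaves a dual problem in only $m$ variables. One would like the cost of coordinating the blocks to depend on $m$ alone, while each block does about as much work as it would do by itself.

The known methods give up one of these goals. In interior-point Lagrangian decomposition \cite{KMMS,Zhao,NS,TNSD}, a barrier is added to each subproblem and Newton's method is applied to the smoothed dual function. The number of Newton steps is governed by $\sqrt n$, where $n$ is the total number of variables. Cutting-plane methods \cite{JLSW} make $\tO(m)$ steps, but solve every subproblem at every step. Lee and Sidford \cite{LS19,LS15} weight the logarithmic barrier by means of leverage scores and obtain $\tO(\sqrt{\text{rank}})$ iterations. Their rank counts the local equality constraints together with the coupling ones. Van den Brand and Zhang \cite[Section 1.2]{BZ} identify this as one of two obstacles to fast multicommodity flow algorithms in dense networks. There each arc contributes one local constraint, and for few commodities the gain from weighting is lost.

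The present paper removes the local constraints from the rank. Its contributions are as follows:\\
(i) We give a differential equation for the barrier weights and the multipliers, and prove that all its approximate solutions have length $\tO(\sqrt m)$ (Theorem \ref{th_length}).\\
(ii) We derive an algorithm with $\tO(\sqrt m)$ coordination steps, in which each block chooses its own step sizes, and we bound its total running time (Theorem \ref{th_main}).\\
(iii) We obtain new running times for multicommodity flow and for the minimum-delay routing problem studied in \cite{NS} (Corollaries \ref{c_flow} and \ref{c_delay}).

The weights we use follow the leverage scores of the coupling constraints after the local constraints have been eliminated. Unlike ordinary leverage scores, these can change by an unbounded factor under a small relative change of the iterate, so the coordinatewise stability used in \cite{LS19,BLSS} is not available. We use a Euclidean estimate with a sharp constant instead. It makes each block a dissipative system in the sense of \cite{Wil}, and its supply term cancels against that of the coordinator.

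Several ingredients come from earlier work. Tracking noisy leverage scores with a steep potential is due to \cite{LS19}. Comparing them with the complementarity products, after perturbing an exponent, is due to \cite{BLSS}. The variables $\sqrt{xs}$ are those of target-following methods \cite{JRTV}. Estimating leverage scores by random projection and sampling rows with them follow \cite{SS}, and lazy low-rank updates of an inverse follow \cite{LS15,CLS}.

Section \ref{s_prob} states the problem and the main result. Section \ref{s_path} analyzes the differential equation, and Section \ref{s_alg} turns it into an algorithm. Section \ref{s_app} treats the network problems.

We use the following notation. Products, quotients and powers of vectors are coordinatewise, and a vector that multiplies a matrix acts as a diagonal matrix. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|z\|_S^2=z^TSz$. The index $i$ refers to blocks and $r$ to single coordinates or rows. A dot denotes a time derivative. We count exact operations on real numbers, including elementary functions and random draws. From fast linear algebra we use only that matrices of order $R$ can be multiplied, inverted and factorized in $O(R^{5/2})$ operations.

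\section{Problem Formulation}\label{s_prob}

We study the separable program
\begin{equation}\label{prob}
f^*=\min\Big\{\sum_{i=1}^N\ip{c_i}{x_i}:\ \sum_{i=1}^NB_ix_i=b,\ \ A_ix_i=a_i,\ \ 0\le x_i\le\bar x_i\ \ \forall i\Big\},
\end{equation}
where $x_i\in\rset^{n_i}$ and $b\in\rset^m$, $m\ge1$. We write $B=[B_1\cdots B_N]$, and $A$ for the block diagonal matrix with blocks $A_i$. For $\epsilon\in(0,1/2)$, an \emph{$\epsilon$-solution} is a point $x$ with
\[0\le x\le\bar x,\qquad \ip cx\le f^*+\epsilon,\qquad \|Ax-a\|_1+\|Bx-b\|_1\le\epsilon.\]
Let $U$ bound the numbers of variables and constraints, the absolute values of the data, and the entries of $1/\bar x$. We may assume that $U$ exceeds a large absolute constant. The symbol $\tO$ hides a fixed power of $\ln(U/\epsilon)$.

\begin{assumption}\label{a_prob}
(i) Problem \eqref{prob} is feasible, and $A_i$ has $O(n_i)$ rows.\\
(ii) We know numbers $T_i$, each at least $n_i$ plus the number of nonzeros of $A_i$ and $B_i$, with the following property. Let $H=A_iDA_i^T+E$, with $D,E$ positive diagonal. Given $z$ and $\gamma>0$, a vector $\nu$ with $\|\nu-H^{-1}z\|_H\le\gamma\|H^{-1}z\|_H$ can be found with probability $1-\gamma$ in $\tO(T_i)$ operations, whenever the logarithms of $\gamma$ and of the entries of $D,E$ are $\tO(1)$ in absolute value.
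\end{assumption}

Thus $T_i$ is the cost of one Newton step for block $i$ alone. A \emph{coordination step} is a step at which a new direction for the multipliers of the coupling constraints is computed.

\begin{theorem}\label{th_main}
Under Assumption \ref{a_prob}, a randomized algorithm finds an $\epsilon$-solution of \eqref{prob} with probability at least $1-\epsilon$. It makes $\tO(\sqrt m)$ coordination steps and
\begin{equation}\label{cost}
\tO\Big(\sum_{i=1}^NT_i\big(\sqrt m+\sqrt{n_i}\big)+m^{3/2}\max_iT_i+m^{5/2}\Big)
\end{equation}
operations.
\end{theorem}

\begin{remark}
(i) The term $\sum_iT_i\sqrt{n_i}$ is what the logarithmic barrier method spends on the blocks when there is no coupling.\\
(ii) If all $T_i=\tO(m)$, then \eqref{cost} becomes $\tO(\sqrt m\,(\sum_iT_i+m^2))$. This has the form of the bound in \cite{LS15}, with $m$ in place of $m+\sum_i\operatorname{rank}A_i$.\\
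(iii) In \cite[Lemma 4.1 and Section 5.3]{NS}, the step size is expressed through the largest barrier parameter of a single block, which would give a count independent of $N$. For $N$ identical blocks, however, the constant $\xi$ of that lemma grows by the factor $\sqrt N$. Independence of $N$ therefore needs a different argument.
\end{remark}

\section{Sufficient Conditions for a Short Weighted Path}\label{s_path}

Until Section \ref{s_init} we work with the standard form
\begin{equation}\label{std}
\min\{\ip cx:\ Ax=a,\ Bx=b,\ x\ge0\},\qquad x\in\rset^n,
\end{equation}
where $A$ is block diagonal and the rows of $A$ and $B$ together are linearly independent. The dual slack is $s=c+A^T\nu+B^T\ld$.

For a positive vector $D$, let $P$ be the orthogonal projector onto the null space of $AD^{1/2}$. It is block diagonal. Define
\[Y=PD^{1/2}B^T,\qquad S=Y^TY,\qquad \sigma_r=\|Y_rS^{-1/2}\|.\]
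Then $\|\ld\|_S=\min_\nu\|D^{1/2}(A^T\nu+B^T\ld)\|$. The numbers $\sigma_r^2$ are the leverage scores of $Y$, so $\sigma_r\le1$ and $\|\sigma\|^2=m$. Put $\Theta=\sum_iT_i\sqrt{n_i}$ and, for $r$ in block $i$,
\[\phi_i^2=\frac mn+\frac{mT_i}{\Theta\sqrt{n_i}},\qquad \bs_r=(\sigma_r^2+\phi_i^2)^{1/2}.\]
These choices give
\begin{equation}\label{floor}
\|\bs\|^2=3m,\qquad \phi_i^2\ge m/n,\qquad \sum_iT_i^2/\phi_i^2\le\Theta^2/m.
\end{equation}

\begin{lemma}\label{l_der}
Let $D(t)$ be smooth and $\delta=\dot D/D$. Then
\[\dot Y=(P-\tfrac12I)\,\delta Y,\qquad \|S^{-1/2}\dot SS^{-1/2}\|_F\le\|\sigma\delta\|,\qquad \|\dot\bs\|\le\tfrac12\|\sigma\delta\|.\]
\end{lemma}
\begin{proof}
We have $Y=D^{1/2}(B^T+A^TX)$ for a smooth matrix $X$, so $P\dot Y=\frac12P\delta Y$. Differentiating $AD^{1/2}Y=0$ gives $(I-P)\dot Y=-\frac12(I-P)\delta Y$. The sum of these equations is the first claim. Since $PY=Y$, it follows that $\dot S=Y^T\delta Y$.

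Let $Z$ solve $\dot Z=-\frac12S^{-1}\dot SZ$, with $Z^TSZ=I$ initially. This identity is preserved, so $Q=YZ$ has orthonormal columns and $\sigma_r=\|Q_r\|$. The second claim follows from $\|Z^T\dot SZ\|_F=\|Q^T\delta Q\|_F\le\|\delta Q\|_F=\|\sigma\delta\|$. Moreover,
\[\dot Q=(P-\tfrac12I-\tfrac12QQ^T)\,\delta Q.\]
The projector $QQ^T$ has its range inside that of $P$, so the matrix in parentheses has eigenvalues in $\{-\frac12,0,\frac12\}$. Finally, $|\dot\bs_r|\le\|\dot Q_r\|$.
\end{proof}

\begin{assumption}\label{a_start}
We are given a primal-dual feasible point with $x^0,s^0>0$ and a number $\theta_0>0$. With $D^0=x^0/s^0$, the vector $u^0=\sqrt{x^0s^0}/\theta_0$ satisfies $u^0\ge\bs(D^0)$ and $\|u^0\|^2\le50m$.
\end{assumption}

Fix an integer $\Lambda\ge\ln n$ that exceeds a large absolute constant. All constants in $O(\cdot)$ are absolute. Set
\[\alpha=\Lambda^{-2},\qquad \xi=\Lambda^{-3},\qquad K=\Lambda^5.\]
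A \emph{trajectory} is a continuous, piecewise smooth curve $(x,\ld,\nu)(t)$, $0\le t\le t_1\le\Lambda$, that starts at the given point and satisfies $Ax=a$ and $x,s>0$. It may violate the coupling constraints. Along it we define
\[\theta=\theta_0e^{-t},\qquad u=\frac{\sqrt{xs}}\theta,\qquad \rho=Bx-b,\qquad D=(x/s)^{1-\alpha}(D^0)^\alpha,\]
and we evaluate $Y,S,\sigma,\bs$ at this $D$. Observe that $x_i$ minimizes
\[\ip{c_i+B_i^T\ld}{x_i}-\theta^2\sum_{r\text{ in block }i}u_r^2\ln x_r\qquad\text{subject to }A_ix_i=a_i.\]
This is the barrier subproblem of \cite{NS} with weights $u_r^2$. The exponent $1-\alpha$ in $D$ will supply the strict decrease in Lemma \ref{l_energy}.

The scaled velocities and the speed are
\[p=\frac{u\dot x}{2x},\qquad q=\frac{u\dot s}{2s},\qquad V=(\|p\|^2+\|q\|^2)^{1/2}.\]
From the definitions and $A\dot x=0$ we get
\begin{equation}\label{ident}
\dot u=u+p+q,\qquad \delta=2(1-\alpha)\frac{p-q}u,\qquad 4\theta^2\ip pq=\ip{\dot\rho}{\dot\ld}.
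\end{equation}
We compare the scores with the weights, and measure the residual, by
\[h_r=\frac{\bs_r}{u_r}\quad(1\le r\le n),\qquad h_0=\frac{\|\rho\|_{S^{-1}}}{\xi\theta}.\]
The differential equation that we follow is
\begin{equation}\label{ode}
\dot u=g-u,\quad \dot\ld=v,\qquad\text{where}\quad g_r=u_rh_r^{K-1},\quad v=2h_0^{K-2}S^{-1}\rho.
\end{equation}
A weight decays until its score catches up with it, and then it grows rapidly. The multipliers move in an approximate Newton direction, with a gain that rises steeply with the residual.

\begin{definition}
A trajectory is \emph{regular} at time $t$ if
\begin{equation}\label{reg}
h_r^K\le e^{3\Lambda}\ \ (0\le r\le n),\qquad \|u\|^2\le m\Lambda^7,\qquad \Big\|\ln\frac{x/s}{D^0}\Big\|_\infty\le6\Lambda.
\end{equation}
It is \emph{admissible} at time $t$ if it is differentiable there and
\begin{equation}\label{adm}
\|p+q-g+2u\|\le\xi(V+\|u\|),\qquad \|\dot\ld-v\|_S\le\xi\theta(V+\|u\|).
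\end{equation}
\end{definition}

At a regular time we have $h_r\le1+\xi$ for $0\le r\le n$, $\|u\|\ge1$, $\frac12\le Ds/x\le2$, and $u_r\ge\phi_i/2$ in block $i$.

\begin{lemma}\label{l_speed}
At a regular time of differentiability,
\[\|\dot\ld\|_S\le3\theta V,\qquad \|\dot\rho\|_{S^{-1}}\le3\theta V,\qquad \|\sigma\delta\|\le2(1-\alpha)(1+\xi)\|p-q\|\le3V.\]
\end{lemma}
\begin{proof}
Since $Y\dot\ld=PD^{1/2}\dot s$, we have $\|\dot\ld\|_S\le\|D^{1/2}\dot s\|\le2\sqrt2\,\theta\|q\|$. Since $\dot\rho=Y^TD^{-1/2}\dot x$, we have $\|\dot\rho\|_{S^{-1}}\le\|D^{-1/2}\dot x\|\le2\sqrt2\,\theta\|p\|$. The last claim follows from \eqref{ident} and $\sigma\le(1+\xi)u$.
\end{proof}

The analysis rests on the potential
\[\Psi=\Phi+F+\Lambda^3\|u\|^2,\qquad \Phi=\frac1K\sum_{r=1}^nu_r^2h_r^K,\qquad F=\frac{\xi^2h_0^K}K.\]

\begin{lemma}\label{l_energy}
At a regular and admissible time, $\dot\Psi\le-\frac\alpha2V^2+O(m\Lambda^8)$.
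\end{lemma}
\begin{proof}
Write $f=p+q$ and $\Delta=\xi V^2+V\|u\|+\|u\|^2$. By \eqref{adm},
\[\|g-f\|=O(\xi V+\|u\|),\qquad \|g\|=O(V+\|u\|).\]

\emph{The blocks.} We have $\dot\Phi=\ip g{\dot\bs}-\ip{g'}{\dot u}$, where $g'_r=(1-2/K)h_rg_r$. If $h_r\ge1-\xi$, then $|g'_r-g_r|\le2\xi g_r$. Otherwise $|g_r'-g_r|\le u_r$. Hence $\|g'-f\|=O(\xi V+\|u\|)$. Lemmas \ref{l_der} and \ref{l_speed}, together with $\dot u=u+f$, give
\[\dot\Phi\le(1-\alpha)\|f\|\,\|p-q\|-\|f\|^2+O(\Delta).\]
Now $\|f\|\,\|p-q\|\le V^2$ and $\|f\|^2=V^2+2\ip pq$. Therefore
\begin{equation}\label{blocks}
\dot\Phi\le-\alpha V^2-2\ip pq+O(\Delta).
\end{equation}

\emph{The coordinator.} Differentiating $\xi^2h_0^2=\rho^TS^{-1}\rho/\theta^2$ yields
\[\dot F=\frac{\ip{\dot\rho}v}{2\theta^2}+\frac{h_0^{K-2}}{\theta^2}\Big(\rho^TS^{-1}\rho-\frac12\rho^TS^{-1}\dot SS^{-1}\rho\Big).\]
By \eqref{ident}, \eqref{adm} and Lemma \ref{l_speed}, the first term equals $2\ip pq+O(\Delta)$. By Lemmas \ref{l_der} and \ref{l_speed}, the second is at most $\xi h_0(1+\frac32V)\|v\|_S/(2\theta)$. This is $O(\Delta)$, because $\|v\|_S/\theta=O(V+\|u\|)$. On adding \eqref{blocks}, the terms $2\ip pq$ cancel:
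\begin{equation}\label{sum}
\dot\Phi+\dot F\le-\alpha V^2+O(\Delta)\le-\tfrac34\alpha V^2+O(\Lambda^2\|u\|^2).
\end{equation}

\emph{The total weight.} If $h_r\ge\frac12$, then $u_r\le2\bs_r$. Otherwise $g_r\le2^{1-K}u_r$. Thus $\ip ug\le2\|\bs\|\,\|g\|+2^{1-K}\|u\|^2$, and \eqref{adm} gives
\begin{align*}
\frac d{dt}\|u\|^2&\le2\ip ug-2\|u\|^2+2\xi\|u\|(V+\|u\|)\\
&\le-\|u\|^2+O(\xi^2V^2+\sqrt m\,V+m).
\end{align*}
After multiplication by $\Lambda^3$, the right side is at most $-\Lambda^3\|u\|^2+\frac\alpha4V^2+O(m\Lambda^8)$. Adding \eqref{sum} proves the lemma.
\end{proof}

We can now bound the length of a trajectory and show that it cannot leave the regular region.

\begin{theorem}\label{th_length}
Let Assumption \ref{a_start} hold. Suppose that a trajectory is regular on $[0,t_1]$ and admissible at all but finitely many times. Then
\[\int_0^{t_1}V\,dt=O(\sqrt m\,\Lambda^6),\]
and all the inequalities \eqref{reg} are strict at $t_1$.
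\end{theorem}
\begin{proof}
Initially $\Psi=O(m\Lambda^3)$. Since $\Psi\ge0$, Lemma \ref{l_energy} gives $\Psi(t_1)=O(m\Lambda^9)$ and $\int V^2=O(m\Lambda^{11})$. The length bound follows by the Cauchy--Schwarz inequality.

At $t_1$ we get $\|u\|^2=O(m\Lambda^6)$ and $h_0^K=O(m\Lambda^{20})$. Also $u_r^2\ge m/(4n)$, so $h_r^K=O(n\Lambda^{14})$. As $m\le n\le e^\Lambda$, the first two conditions in \eqref{reg} are strict.

For the third, let $\tilde x=x-D^{1/2}YS^{-1}\rho$. Then $A\tilde x=a$, $B\tilde x=b$, and
\begin{equation}\label{corr}
|\tilde x_r-x_r|\le D_r^{1/2}\sigma_r\|\rho\|_{S^{-1}}\le2x_r\|\rho\|_{S^{-1}}/\theta\le4\xi x_r.
\end{equation}
Feasibility implies $\ip{\tilde x-x^0}{s-s^0}=0$, that is,
\[\ip{\tilde x}{s^0}+\ip{x^0}s=\ip{\tilde x}s+\ip{x^0}{s^0}=O(m\Lambda^6\theta_0^2).\]
Since $x_r^0s_r^0\ge\theta_0^2m/n$, both $x_r/x_r^0$ and $s_r/s_r^0$ are $O(n\Lambda^6)$, hence at most $e^{1.1\Lambda}$. Their product is $e^{-2t_1}(u_r/u_r^0)^2\ge e^{-2\Lambda}/(200n)\ge e^{-3.1\Lambda}$. So their quotient lies between $e^{-5.3\Lambda}$ and $e^{5.3\Lambda}$.
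\end{proof}

\section{Implementation of the Decomposition Method}\label{s_alg}

A single block may move much faster than the others. We therefore let each block discretize \eqref{ode} with its own step sizes, and we update the direction of $\ld$ only when the whole system has moved a fixed distance. Until Section \ref{s_init}, $\tO$ hides powers of $\Lambda$.

\begin{assumption}\label{a_alg}
(i) $\|(D^0)^{1/2}B^TS(D^0)^{-1/2}\|\le e^\Lambda$.\\
(ii) We have $n_i=O(T_i)$, and products with $A_i,B_i$ and their transposes cost $O(T_i)$ operations. Given $z\in\rset^{n_i}$ and a scaling $D$ of block $i$ with $\|\ln(D/D^0)\|_\infty\le6\Lambda$, a \emph{local solve} returns $y,\nu$ with
\[A_iD^{1/2}y=0,\qquad \|y-z-D^{1/2}A_i^T\nu\|\le e^{-\Lambda^2}\|z\|.\]
It costs $\tO(T_i)$ operations and fails with probability at most $e^{-\Lambda^2}$.
\end{assumption}

In particular, $\|y-Pz\|\le e^{-\Lambda^2}\|z\|$. Since $S$ is monotone and homogeneous in $D$, at regular times we also have
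\begin{equation}\label{cond}
\|D^{1/2}B^TS^{-1/2}\|\le e^{O(\Lambda)}.
\end{equation}

\subsection{The Weighted Path-Following Algorithm}

Let $\eta=\Lambda^{-13}$, $\ell=\Lambda^{28}$ and $J=1+\lceil\sqrt{n/m}\,\rceil$. For each $j\ge0$, let $\Gamma_{j1},\dots,\Gamma_{jJ}$ be $m\times\ell$ matrices with independent $N(0,1/\ell)$ entries.

\begin{algorithm}\label{alg}(Weighted Path-Following Algorithm)\\
Step 0. \textbf{input} the point of Assumption \ref{a_start}; set $t=0$ and $j=0$.\\
Step 1. (\underline{coordination step}) As described in Section \ref{s_coord}, compute a matrix $Z=Z_j$ with
\begin{equation}\label{factor}
\|Z^TSZ-I\|=O(\Lambda\eta),
\end{equation}
and the products $Z\Gamma_{j1},\dots,Z\Gamma_{jJ}$. Set $\hat h_0=\|Z^T\rho\|/(\xi\theta)$. During round $j$, move $\ld$ with the constant velocity $\dot\ld=2\hat h_0^{K-2}ZZ^T\rho$.\\
Step 2. (\underline{local steps}) Each block $i$ repeats the following.

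Step 2.1. With the first $\Gamma\in\{\Gamma_{j1},\dots,\Gamma_{jJ}\}$ that this block has not yet used, compute for its coordinates
\[\hat\sigma_r=(\|Y_rZ\Gamma\|^2+\phi_i^2)^{1/2},\qquad \hat g_r=u_r(\hat\sigma_r/u_r)^{K-1}.\]

Step 2.2. Solve $A_i\dot x_i=0$, $\dot s_i=A_i^T\dot\nu_i+B_i^T\dot\ld$, $p_i+q_i=\hat g_i-2u_i$. Set $\hat V_i=(\|p_i\|^2+\|q_i\|^2)^{1/2}$.

Step 2.3. Move with these constant velocities for the time $\eta\phi_i/\hat V_i$.\\
Step 3. Let $\hat V=(\sum_i\hat V_i^2)^{1/2}$. Interrupt all blocks when the integral of $1+\hat V$ over the round reaches $\eta$, or when $t=\Lambda$. If $t<\Lambda$, increase $j$ and go to Step 1.\\
Step 4. \textbf{output} $x,s,Z$.
\end{algorithm}

Step 2.1 takes $\ell$ local solves. Step 2.2 takes one, with scaling $W=x_i/s_i$ and vector
\[z=\hat g_i-2u_i-W^{1/2}B_i^T\dot\ld/(2\theta).\]
From its output we set $p_i=y$ and $\dot\nu_i=-2\theta\nu$. The first two equations of Step 2.2 then hold exactly, and the third has error at most $e^{-\Lambda^2}\|z\|$.

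A priority queue holds the ending times of the local steps, and $\hat V^2$ is kept as a running sum. A block is touched only when it starts or ends a step. In one round, block $i$ completes at most $1/\phi_i$ steps, so $J$ matrices suffice.

We say that a \emph{failure} occurs if a local solve or a random routine of Section \ref{s_coord} misses its guarantee, if some $\|\Gamma\|_F>e^\Lambda$, or if $\|Y_rZ\Gamma\|\notin[1-\eta,1+\eta]\,\|Y_rZ\|$ in Step 2.1. The state in which a block uses $\Gamma$ is determined by random choices other than $\Gamma$: within a round, the other blocks affect only the time of interruption. The $\chi^2$ tail bound therefore gives probability $e^{-\Omega(\Lambda^2)}$ for each event of the last two kinds.

\begin{lemma}\label{l_disc}
Suppose that the trajectory of Algorithm \ref{alg} is regular on $[0,t_1]$. On this interval, $V=(1+O(\eta))\hat V$, and $\int V\le2\eta$ over each round. If, in addition, \eqref{factor} holds at the coordination steps and no failure occurs, then the trajectory is admissible except at the ends of steps.
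\end{lemma}
\begin{proof}
In a local step, $x_r$ and $s_r$ have relative change at most $2\eta\phi_i/u_r\le4\eta$. The step lasts for a time at most $\eta$. So every coordinate of $u,p,q$ changes by a factor $1+O(\eta)$. This proves the first claim. It also shows that the speed $V_i$ of block $i$ satisfies $\int V_i\le2\eta\phi_i$ over the step.

By Lemmas \ref{l_der} and \ref{l_speed}, $S$ changes by a factor $1+O(\eta)$, as a quadratic form, during a round. Hence $\|Y_rZ\|=(1+O(\Lambda\eta))\sigma_r$ throughout the round. Since $P$ is block diagonal, the rows $Y_i$ of block $i$ satisfy
\[\|\dot Y_iZ\|_F=\tfrac12\|\delta_iY_iZ\|_F=O(V_i).\]
Thus $\|Y_rZ\|$ changes by $O(\eta\phi_i)$ during a local step. By \eqref{cond}, the local solves in Step 2.1 have errors $e^{-\Lambda^2+O(\Lambda)}$, far below $\eta\phi_i$. At every time $t$ of the step we therefore have
\[\hat\sigma_r=(1+O(\Lambda\eta))\,\bs_r(t),\qquad \hat g_r=(1+O(\Lambda^{-7}))\,g_r(t).\]

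By \eqref{reg} and \eqref{cond}, the vector $z$ in Step 2.2 has norm $e^{O(\Lambda)}$, so the error of that solve is negligible too. Summing the squares over the blocks gives
\[\|p+q-g+2u\|=O(\Lambda^{-7})(\|g\|+V+\|u\|).\]
This implies $\|g\|=O(V+\|u\|)$, and hence the first inequality of \eqref{adm}.

During a round, $\rho$ moves by $O(\eta\theta)$ in the norm $\|\cdot\|_{S^{-1}}$. Consequently $\hat h_0=h_0(t)+O(\Lambda^{-10})$. If $h_0(t)\ge\frac12$, the relative change of $\rho$ is also $O(\Lambda^{-10})$, and
\[\|\dot\ld-v\|_S=O(K\Lambda^{-10})\|\dot\ld\|_S=O(\Lambda^{-5})\,\theta V.\]
If $h_0(t)<\frac12$, both $\|\dot\ld\|_S$ and $\|v\|_S$ are at most $(2/3)^{K-2}\theta$. In both cases the second inequality of \eqref{adm} holds.
\end{proof}

\subsection{The Coordination Step}\label{s_coord}

Let $S_j$ be the value of $S$ at coordination step $j$. We draw $\lceil\Lambda^{28}\|u\|^2\rceil=\tO(m)$ independent rows of $Y$, taking row $r$ with probability $u_r^2/\|u\|^2$. We rescale them into a matrix $\tilde Y$ with $\mathbb E\,\tilde Y^T\tilde Y=S_j$. Since $\sigma_r^2\le2u_r^2$, the matrix Chernoff bound \cite[Theorem 1.1]{Tropp} shows that $\tilde S_j=\tilde Y^T\tilde Y$ satisfies
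\begin{equation}\label{sample}
(1-2\eta)S_j\preceq\tilde S_j\preceq(1+2\eta)S_j,
\end{equation}
except with probability $e^{-\Omega(\Lambda^2)}$. Each row $Y_r^T=BD^{1/2}Pe_r$ costs one local solve. By \eqref{cond}, the errors of these solves are absorbed in \eqref{sample}.

Factorizing every $\tilde S_j$ would be too expensive, so we correct $Z$ in low rank. Put $\beta=16$ and $R_l=144\beta^{2l}$, and let $l_*\ge0$ be the least integer with $R_{l_*}\ge m$. The \emph{level} of $j$ is the largest $l\le l_*$ such that $\beta^l$ divides $j$. At level $l_*$ we factorize $\tilde S_j$ and obtain $Z_j$ with $Z_j^T\tilde S_jZ_j=I$. At a level $l<l_*$ we consider
\[H=Z_{j-1}^T\tilde S_jZ_{j-1}-I,\]
which is available through matrix products. We find an orthogonal projector $\Pi$ of rank at most $R_l$ with
\begin{equation}\label{power}
\|(I-\Pi)H\|\le(1+1/\Lambda)\,\mathsf s_{R_l+1}(H),
\end{equation}
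where $\mathsf s_k$ is the $k$th largest singular value. Then we set
\[H'=H-(I-\Pi)H(I-\Pi),\qquad Z_j=Z_{j-1}(I-H'/2).\]
This update has rank at most $2R_l$.

For $\Pi$ we take the projector onto the range of $H^{2\kappa+1}\Omega$, where $\Omega$ is a Gaussian $m\times R_l$ matrix and $\kappa=\Lambda^4$. By \cite[Theorems 9.1 and 9.2]{HMT}, the left side of \eqref{power} is at most
\[(1+\|\Omega_2\Omega_1^{-1}\|^2)^{1/(4\kappa+2)}\,\mathsf s_{R_l+1}(H).\]
Here $\Omega_1$ and $\Omega_2$ are the Gaussian matrices formed by the components of $\Omega$ along the leading $R_l$ singular vectors and along the others. Except with probability $e^{-\Omega(\Lambda^2)}$ we have $\|\Omega_2\Omega_1^{-1}\|\le e^{\Lambda^2}$, and then \eqref{power} holds.

\begin{lemma}\label{l_coord}
As long as the trajectory is regular and no failure occurs, \eqref{factor} holds. The first $\tO(\sqrt m)$ coordination steps, including the products $Z\Gamma$, cost
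\[\tO\Big(\sqrt m\sum_iT_i+m^{3/2}\max_iT_i+m^{5/2}\Big)\]
operations.
\end{lemma}
\begin{proof}
\emph{Accuracy.} Let $\varepsilon_j=\|Z_j^TS_jZ_j-I\|$. At level $l_*$ we have $\varepsilon_j=O(\eta)$. Let $j$ have level $l<l_*$, and assume inductively that all earlier errors are at most $\Lambda^2\eta$. Then $\|H\|=O(\Lambda^2\eta)$, and
\[Z_j^T\tilde S_jZ_j=(I-H'/2)(I+H)(I-H'/2)=I+(I-\Pi)H(I-\Pi)+O(\Lambda^4\eta^2).\]
Thus $\varepsilon_j\le(1+1/\Lambda)\,\mathsf s_{R_l+1}(H)+O(\eta)$.

Put $j'=j-\beta^l$, and let $\mu_1,\dots,\mu_m$ be the eigenvalues of $S_{j'}^{-1}S_j$. Every curve of positive definite matrices from $S_{j'}$ to $S_j$ satisfies \cite[Theorem 6.1.6]{Bhatia}
\[\Big(\sum_k\ln^2\mu_k\Big)^{1/2}\le\int\|S^{-1/2}\dot SS^{-1/2}\|_F\,dt.\]
By Lemmas \ref{l_der}, \ref{l_speed} and the first claim of Lemma \ref{l_disc}, the integral along the trajectory is at most $6\eta\beta^l$. So at most $36\beta^{2l}=R_l/4$ eigenvalues have $|\ln\mu_k|>\eta$. The steps strictly between $j'$ and $j$ have levels below $l$, whence
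\[\operatorname{rank}(Z_{j-1}-Z_{j'})\le\sum_{l'<l}\beta^{l-l'}\,2R_{l'}\le\tfrac2{15}R_l.\]

It follows that, on a subspace of codimension at most $R_l/2$, we have both $Z_{j-1}y=Z_{j'}y$ and $|y^THy|\le(\varepsilon_{j'}+O(\eta))\|y\|^2$. Applying the min-max principle to both ends of the spectrum gives $\mathsf s_{R_l+1}(H)\le\varepsilon_{j'}+O(\eta)$. Therefore
\[\varepsilon_j\le(1+1/\Lambda)\varepsilon_{j'}+O(\eta).\]
Passing from $j$ to $j'$ lowers one of the last $l_*$ digits of $j$ in base $\beta$ by one. After at most $15l_*=O(\Lambda)$ such passages we reach level $l_*$. Hence $\varepsilon_j=O(\Lambda\eta)$, which closes the induction.

\emph{Cost.} Forming $u,\rho,\dot\ld$ and $\tilde Y$ costs $\tO(\sum_iT_i+m\max_iT_i+m^2)$ per step. At level $l<l_*$ we make $\tO(1)$ products of $\tO(m)\times m$ matrices with $m\times O(R_l)$ matrices. Splitting them into square blocks gives the cost $\tO(m^2\sqrt{R_l})=\tO(\beta^lm^2)$. This also covers the computation of $\Pi$, the update of $Z$, and the factorization at level $l_*$.

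The products $Z\Gamma$ are prepared in advance. At a step $j$ of level $l$, we multiply $Z_j$ by the matrices $\Gamma$ of rounds $j,\dots,j+\beta^l-1$, which have $w=\beta^lJ\ell$ columns in all. At level $l_*$ this is done directly, in $O(m^{5/2}+m^{3/2}w)$ operations. At a lower level, the products with $Z_{j''}$ are already known, where $j''$ is the last earlier step of higher level. The difference $Z_j-Z_{j''}$ is a sum of stored updates of total rank $O(R_l)$. Applying it in factored form costs $O(mR_l^{3/2}+mw\sqrt{R_l})$. In both cases the cost is
\[\tO\big(\beta^l(m^2+m^{3/2}J)\big)=\tO\big(\beta^l(m^2+n)\big).\]
The matrices $\Gamma$ of a later round have no influence on the trajectory before that round.

Level $l$ occurs at most once in any $\beta^l$ consecutive steps, $\beta^l=O(\sqrt m)$, and $n=O(\sum_iT_i)$. Summing over the $O(\Lambda)$ levels proves the bound.
\end{proof}

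\begin{theorem}\label{th_alg}
Under Assumptions \ref{a_start} and \ref{a_alg}, with probability $1-e^{-\Omega(\Lambda^2)}$, Algorithm \ref{alg} reaches a regular point at $t=\Lambda$ after $\tO(\sqrt m)$ coordination steps. Its cost is bounded by \eqref{cost}.
\end{theorem}
\begin{proof}
Suppose that no failure occurs, and let $[0,t_1]$ be the largest interval on which the trajectory is regular. On it the speeds are bounded by $e^{O(\Lambda)}$, so the ends of steps do not accumulate. By Lemmas \ref{l_disc} and \ref{l_coord}, the trajectory is admissible there except at finitely many times. By Theorem \ref{th_length}, \eqref{reg} is strict at $t_1$. Continuity now forces $t_1=\Lambda$.

The number of rounds is at most $1+\eta^{-1}\int(1+\hat V)=\tO(\sqrt m)$. Each block has at most one interrupted step per round, and these steps cost $\tO(\sqrt m\sum_iT_i)$. Block $i$ completes at most $\int\hat V_i/(\eta\phi_i)$ steps. By \eqref{floor},
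\[\sum_iT_i\int\frac{\hat V_i}{\eta\phi_i}\le\frac1\eta\Big(\sum_i\frac{T_i^2}{\phi_i^2}\Big)^{1/2}\int\hat V=\tO(\Theta).\]
Together with Lemma \ref{l_coord}, this gives \eqref{cost}. Only $e^{O(\Lambda)}$ random events are involved up to the first failure, so a union bound finishes the proof.
\end{proof}

\subsection{Initialization and Termination}\label{s_init}

\begin{proof}[Proof of Theorem \ref{th_main}]
Take $\Lambda=\lceil C\ln(U/\epsilon)\rceil$, with a large absolute constant $C$.

\emph{Standard form.} Consider an equality constraint of \eqref{prob}, and let $e$ be its right side minus its left side at $\bar x/2$. Then $|e|\le2U^3$. Add $y^+-y^-$ to the left side, where the new variables have cost $M=6U^3/\epsilon$ and bounds $0\le y^\pm\le2U^6\pm e$. The center of the enlarged box now satisfies all the equations. The two variables of a local constraint join its block. Those of a coupling constraint form a new block.

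Next, write each upper bound $z\le\bar z$ as a local constraint $z+z'=\bar z$ with $z'\ge0$. We obtain a problem \eqref{std} with independent rows and $n=O(U)$. The old blocks grow by a constant factor, and the $m$ new blocks have four variables each and $T_i=O(1)$. So \eqref{cost} changes only by a constant factor. Since $|\ip cx|\le U^3$ on the original box, a feasible point of \eqref{std} within $\epsilon/2$ of its optimum gives an $(\epsilon/2)$-solution of \eqref{prob}.

\emph{Starting point.} Let $x^0$ be the center of the box, and $\theta_0^2=2nMU^6$. Put $\bar u_i^2=4\phi_i^2$ for the old blocks and $\bar u_i^2=4(1+\phi_i^2)$ for the new ones. Give a constraint $z+z'=\bar z$ of block $i$ the multiplier $\theta_0^2\bar u_i^2/z^0$, and set all other multipliers to zero. Then
\[|x_r^0s_r^0/\theta_0^2-\bar u_i^2|\le1/n.\]
Hence $s^0>0$, $\bar u_i^2/2\le(u_r^0)^2\le2\bar u_i^2$, and $\|u^0\|^2\le48m$.

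We have $D_r^0=(x_r^0)^2/(\theta_0u_r^0)^2$. The new blocks alone give $S(D^0)\succeq\Omega(U^{11})\,\theta_0^{-2}I$. For an old block, $\|Y_i\|_F^2\le\|(D^0)^{1/2}B_i^T\|_F^2=O(U^7)\,\theta_0^{-2}$. Thus $\sigma_r^2=O(U^{-4})\le\phi_i^2$ in the old blocks, while $\sigma_r\le1$ in the new ones. This proves Assumption \ref{a_start}. Assumption \ref{a_alg}(i) holds because the norm in it is polynomial in $U$.

\emph{Local solves.} To project $z$, we solve the normal equations of the block. The rows $z+z'=\bar z$ form a diagonal submatrix of the normal matrix. Eliminating them leaves a matrix of the type in Assumption \ref{a_prob}(ii), to which we apply the solver with $\gamma=e^{-\Lambda^3}$. Back substitution preserves the error in the energy norm. We get $y'=z+D^{1/2}A_i^T\nu$ with $\|y'-Pz\|\le\gamma\|z\|$. The defect $A_iD^{1/2}y'$ is removed exactly by adjusting first the coordinates of the variables $y^+$, and then those of the variables $z'$. This changes $y'$ by at most $\gamma e^{O(\Lambda)}\|z\|$, which proves Assumption \ref{a_alg}(ii).

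\emph{Termination.} Apply Theorem \ref{th_alg}, and freeze the final $D$ and $Z$. Starting from $\hat x=x$, repeat $O(\Lambda)$ times the correction
\[\hat x\leftarrow\hat x-D^{1/2}YZZ^T(B\hat x-b),\]
computed by local solves. Each correction preserves $A\hat x=a$. By \eqref{factor} and \eqref{cond}, it at least halves $\|B\hat x-b\|_{S^{-1}}$. As in \eqref{corr}, all the corrections together change $x_r$ by $O(\xi)x_r$, so $\hat x>0$.

At the end, the estimate in \eqref{corr} gives a feasible point $\tilde x$ of \eqref{std} with $|\tilde x-\hat x|\le e^{-\Lambda}x$. Its duality gap is
\[\ip{\tilde x}s\le2\theta_0^2e^{-2\Lambda}m\Lambda^7\le\epsilon/2.\]
For large $C$, the original coordinates of $\hat x$ therefore form an $\epsilon$-solution.
\end{proof}

\section{Applications to Network Optimization}\label{s_app}

Consider a directed network with $n_v$ nodes, none isolated, $n_e$ arcs and incidence matrix $G$. The routing problem for $k$ commodities is
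\begin{equation}\label{net}
\min\Big\{\sum_ef_e(y_e)+\sum_{i=1}^k\ip{c_i}{x_i}:\ Gx_i=a_i,\ \sum_{i=1}^kx_i=y,\ 0\le x_i\le\bar x_i,\ 0\le y\le\bar y\Big\}.
\end{equation}
We assume that it is feasible, define $U$ as in Section \ref{s_prob}, and put $d=\min\{kn_v,n_e\}$.

\subsection{Multicommodity Flows}

With $f_e=0$, \eqref{net} is the minimum-cost multicommodity flow problem. For polynomially bounded $U/\epsilon$, the earlier high-accuracy bounds are as follows, up to logarithmic factors. Here $\omega\approx2.37$ is the exponent of matrix multiplication.
\begin{center}
\begin{tabular}{|l|l|}\hline
Kapoor and Vaidya \cite{KV} & $k^{2.5}n_e^{1/2}n_v^2$\\
Lee and Sidford \cite{LS15} & $\max\{kn_v,n_e\}^{2.5}$\\
Cohen, Lee and Song \cite{CLS} & $(kn_e)^\omega$\\
van den Brand and Zhang \cite{BZ} & $k^{2.5}n_e^{1/2}n_v^{\omega-1/2}$\\
cutting planes \cite{JLSW} with the flow solver of \cite{CKL} & $kn_e^{2+o(1)}+n_e^3$\\\hline
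\end{tabular}
\end{center}

\begin{corollary}\label{c_flow}
For $f_e=0$, an $\epsilon$-solution of \eqref{net} can be found with probability $1-\epsilon$ in $\tO(\sqrt d)$ coordination steps and $\tO(kn_e\sqrt d+d^{5/2})$ operations. If the network is simple and $k\le n_e$, this is $\tO(\min\{kn_v,n_e\}^{5/2})$.
\end{corollary}
\begin{proof}
If $d=kn_v$, we decompose by arcs. The block of arc $e$ consists of $x_{1e},\dots,x_{ke},y_e$, with the single local equation $\sum_ix_{ie}=y_e$. The $m=kn_v$ conservation equations are the coupling constraints. There are $n_e$ blocks, with $n_i,T_i=O(k)$.

If $d=n_e$, we decompose by commodities. The $m=n_e$ equations $\sum_ix_i=y$ are the coupling constraints, and each $y_e$ is a block by itself. The matrices $GDG^T+E$ are symmetric and diagonally dominant. Such systems can be solved to relative error $\gamma$ in the energy norm in time nearly linear in the number of nonzeros and logarithmic in $1/\gamma$ \cite{ST}. So $T_i=O(n_e)$ for each commodity.

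In both cases Theorem \ref{th_main} gives the stated cost. For a simple network with $k\le n_e$ we have $kn_e\le d^2$.
\end{proof}

For a dense network and fixed $k$, the bound is $\tO(n_v^{2.5})$, compared with about $n_v^{2.87}$ in \cite{BZ}. It improves on \cite{BZ} for every $k$ once $n_e\ge n_v^{1.26}$. For a sparse network with one commodity per node, it is $\tO(n_v^{2.5})$, compared with about $n_v^3$. When the network is sparse and $k$ is very small, the bounds of \cite{CLS,BZ} remain better.

\subsection{Minimum-Delay Routing}

We now take the delay function $f_e(y_e)=y_e/(\bar y_e-y_e)$, as in \cite[Section 5.2]{NS}.

\begin{corollary}\label{c_delay}
Suppose that some optimal solution of \eqref{net} has all delays at most $U$. Within the bounds of Corollary \ref{c_flow}, one can find flows $0\le x_i\le\bar x_i$ such that $y=\sum_ix_i<\bar y$, $\sum_i\|Gx_i-a_i\|_1\le\epsilon$, and the objective is within $\epsilon$ above the optimum or below it.
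\end{corollary}
\begin{proof}
For each arc introduce $w\in[0,U]$, and write $z=1-y_e/\bar y_e$. The inequality $w\ge f_e(y_e)$ says that $(1+w)z\ge1$, or equivalently
\[\|(2,\,1+w-z)\|\le1+w+z.\]
We replace it by the linear system of Ben-Tal and Nemirovski \cite{BN}. Set $\pi_0=2$, $\tau_0=1+w-z$ and $\gamma_j=\pi/2^{j+1}$. For $j=1,\dots,L$ require
\[\pi_j=\pi_{j-1}\cos\gamma_j+\tau_{j-1}\sin\gamma_j,\qquad \tau_j\ge|\tau_{j-1}\cos\gamma_j-\pi_{j-1}\sin\gamma_j|,\]
and finally $\pi_L\le1+w+z$ and $\tau_L\le\pi_L\tan\gamma_L$.

Every point satisfying the original inequality extends to a solution with all new variables in $[0,O(U)]$. Indeed, with equality in the conditions on $\tau_j$, each stage preserves the norm of $(\pi_j,\tau_j)$ and halves the range of its angle.

Conversely, suppose the system holds up to an error $\epsilon'$. Then the norm of $(\pi_j,\tau_j)$ decreases by at most $O(\epsilon')$ per stage. It follows that
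\[(1+w)z\ge1-U^{O(1)}(L\epsilon'+4^{-L}).\]
This remains true when $y$ is replaced by $\sum_ix_i$. Take $L=O(\ln(U/\epsilon))$ and $\epsilon'=(\epsilon/U)^{O(1)}$, with large enough constants. Then $z\ge1/(2U+2)$ and $f_e(y_e)=1/z-1\le w+\epsilon/(2n_e)$.

We minimize $\sum_ew_e+\sum_i\ip{c_i}{x_i}$ to accuracy $\epsilon'$. In either decomposition, the new variables and the slacks of the new inequalities join the block that contains $y_e$. This adds $O(L)$ variables and local equations to that block, and no coupling constraint. So Theorem \ref{th_main} applies with the same bounds.
\end{proof}

If all commodities have the same linear costs and no individual bounds, those with a common origin can be merged. Then $k\le n_v$, and both corollaries give $\tO(n_e^{5/2})$ operations for any set of origin--destination pairs.

\section{Conclusions}

For separable linear programs, the number of coordination steps of an interior-point decomposition method can be made to depend, up to logarithms, only on the number of coupling constraints. The local work is that of solving the blocks separately, plus $\tO(\sqrt m)$ linear solves per block on average and $\tO(m^{3/2})$ solves for sampling. The proof combines the sharp derivative estimate of Lemma \ref{l_der} with the cancellation in Lemma \ref{l_energy}.

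The logarithmic factors are large and have not been optimized, and we have not analyzed bit complexity. Nonlinear costs are covered only through polyhedral approximation. It remains open whether the method extends to arbitrary self-concordant barriers, and whether the term $m^{5/2}$ can be lowered to the cost of one matrix multiplication.

\end{document}
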